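\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\numberwithin{equation}{section}

\begin{document}
\title[A CLT for the mean starting hitting time]{A Central Limit Theorem for the mean starting hitting time down to the critical window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all edge probabilities $p$ for which the mean starting hitting time (Kemeny's constant) of the largest component of $G(n,p)$ obeys a Central Limit Theorem (CLT). This happens if and only if $n^{1/3}(np-1)\to\infty$ and $n^2(1-p)\to\infty$. The squared scale of the fluctuations is then of order $n(1-p)/(np-1)^3$. For bounded mean degree the proof combines a martingale CLT with a variance inequality that remains sharp near criticality.
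\end{abstract}
\maketitle

\section{Introduction}

The mean starting hitting time, or Kemeny's constant, is the expected time a random walk needs to reach a target drawn from its stationary distribution (see \cite{Lov}). For Erd\H{o}s--R\'enyi graphs above the connectivity threshold its first order asymptotics were found in \cite{LoTo} and \cite{Syl}. The second order term of its spectral expansion resembles a randomly diluted U-statistic in the degrees. With this application in mind, L\"owe and Terveer proved a CLT for incomplete U-statistics over triangular arrays \cite{LT20}. They obtained a CLT for the mean starting hitting time in \cite{LT23}, in a range of $p$ where the graph is connected with high probability (w.h.p.). CLTs for target hitting times and for meeting times followed in \cite{LT25} and \cite{BK}. For sparser graphs much less is known. Koval, Peres and Trapman \cite{KPT} recently showed that Kemeny's constant of the giant component is $O(n)$ w.h.p., both for fixed $np>1$ and in the barely supercritical regime. We know of no result on its fluctuations there.

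Here we settle the question of asymptotic normality for every $p$. When $np$ is bounded, no finite part of the spectral expansion dominates. When $np\to1$, walks of length $(np-1)^{-3}$ contribute to the leading order. So a reduction to a U-statistic of fixed order is not available. We keep the martingale approach of \cite{LT20}, but apply it to the hitting time as a whole.

Consider simple random walk on a connected graph with $m$ edges and degrees $d_u$. Let $P$ be its transition matrix, $\pi_u=d_u/2m$, and let $h_{uv}$ be the expected hitting time of $v$ from $u$. Let $0=\lambda_1<\lambda_2\le\dots$ be the eigenvalues of $I-P$, and let $R_{\rm eff}$ denote effective resistance. Then (see \cite{Lov}), for every $u$,
\begin{equation}\label{eq:K}
K:=\sum_v\pi_vh_{uv}=\sum_{i\ge2}\frac1{\lambda_i}=\frac1{4m}\sum_{x,y}d_xd_yR_{\rm eff}(x,y),
\end{equation}
with $K=0$ for a single vertex. Let $G=G(n,p)$ with $p=p_n$, let $\cC_1$ be its largest component (ties are broken by the smallest label), and put $K_n=K(\cC_1)$. We write $a_n\asymp b_n$ if $a_n/b_n$ stays bounded away from $0$ and $\infty$. Our main result is the following.

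\begin{theorem}\label{theo1}
There are numbers $a_n$ and $\sigma_n>0$ such that $(K_n-a_n)/\sigma_n$ converges in distribution to $\mathcal N(0,1)$ if and only if
\begin{equation}\label{A}\tag{A}
n^{1/3}(np-1)\to\infty\qquad\text{and}\qquad n^2(1-p)\to\infty .
\end{equation}
In this case $\displaystyle\sigma_n^2\asymp\frac{n(1-p)}{(np-1)^3}$.
\end{theorem}

One may take $a_n$ to be a median of $K_n$. For bounded $np$ we find only the order of $\sigma_n$. If $np\to\infty$, however slowly, we also obtain the constant.

\begin{theorem}\label{theo2}
If $np\to\infty$ and $n^2(1-p)\to\infty$, then $\V K_n\sim2(1-p)/(n^2p^3)$, and $(K_n-\E K_n)/\sqrt{\V K_n}$ converges in distribution to $\mathcal N(0,1)$.
\end{theorem}

In the range of $p$ treated in \cite{LT23}, asymptotic normality is due to that paper.

The main work concerns the regime
\begin{equation}\label{eq:regime}
\sup_n np<\infty,\qquad n^{1/3}(np-1)\to\infty ,
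\end{equation}
for which we prove a general criterion. Put
\[
\eps=1-\frac1{np}\asymp np-1,\qquad N=\eps^3n\to\infty,\qquad q=\frac\eps n .
\]
Throughout, $n$ is large. Constants $c,C>0$ may depend on fixed exponents and, under \eqref{eq:regime}, on $\sup np$. We write $\|\cdot\|_k$ for the norm in $L^k(\P)$.

Let $S=\{1,\dots,s\}$ with $s=\lceil N^{1/10}/\eps\rceil$, and let $C_u$ be the component of $u$. We call $u$ and $C_u$ \emph{rooted} if $C_u$ meets $S$, and we denote the set of rooted vertices by $V$. Define
\[
w(u)=\begin{cases}1,&u\in V,\\ \min\{1,\eps^2|C_u|\},&u\notin V,\end{cases}\qquad W=\sum_uw(u),\qquad w_{e}=w(u)w(v).
\]
Here and below $e=uv$ runs through all pairs of vertices. Give the pairs independent standard exponential clocks, and let $G_t$ consist of those that have rung by time $t$. Then $G=G_T$ with $T=-\log(1-p)$. Let $\E_t$ be the conditional expectation given the process up to time $t$. For $y\ge1$ put $t_y=\max\{0,(1-y\eps)/n\}$, so that $T-t_y\le Cyq$. The next lemma is proved in the appendix.

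\begin{lem}\label{lem:overlap}
Assume \eqref{eq:regime}. Then $\|W\|_k\le C\eps n$ for every $k$, and for $1\le y\le1/\eps$
\[
\sum_e\E\bigl[(\E_{t_y}w_e)^2\bigr]\le C(\eps n)^2y^{-3/2}.
\]
\end{lem}

For a family $Z=(Z_e)$ of nonnegative random variables, and a real function $F=F_n$ of the graph, put
\begin{gather*}
[Z]_k=\Bigl((\eps n)^{-2}\sum_e\E[Z_e^kw_e]\Bigr)^{1/k},\qquad \nabla_eF(G)=F(G+e)-F(G),\\
X_e=q\sum_{e'}|\nabla_e\nabla_{e'}F(G)|,\qquad J=\max_{e,e'}\bigl(|\nabla_eF(G)|\vee|\nabla_eF(G+e')|\bigr).
\end{gather*}

\begin{theorem}\label{theo3}
Assume \eqref{eq:regime}. If $|\nabla_eF|\le Z_ew_e$ for all $e$, then
\begin{equation}\label{eq:poinc}
\V F\le CN[Z]_8^2 .
\end{equation}
Suppose moreover that, with $\beta=10^{-3}$ and for every $k$,
\begin{gather}
[Z]_8\le C,\label{B1}\tag{B1}\\
\|J\|_k\le CN^\beta,\label{B2}\tag{B2}\\
X_e\le Z'_ew_e\ \text{ with }\ [Z']_k\le CN^{1/2+\beta},\qquad \Bigl\|q\sum_eX_e^2\Bigr\|_k\le CN^{3/2+\beta},\label{B3}\tag{B3}\\
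\V F\ge cN.\label{B4}\tag{B4}
\end{gather}
Then $(F-\E F)/\sqrt{\V F}$ converges in distribution to $\mathcal N(0,1)$.
\end{theorem}

\begin{rem}\rm
If $|\nabla_eF|\asymp w_e$, the Efron--Stein inequality gives only $\V F\le CN/\eps$. The factor $\eps$ is gained in \eqref{eq:poinc} because edges revealed well before the critical time say little about the giant component. Comparing two graphs through a common subcritical subgraph is familiar from the noise sensitivity of critical graphs \cite{LP}. Controlling a conditional variance by second differences is the idea behind second order Poincar\'e inequalities \cite{Cha,LPS}.
\end{rem}

Section 2 contains the proof of Theorem \ref{theo3}. In Section 3 we replace $K_n$ by a combination of log-determinants and verify \eqref{B1}, \eqref{B2} and \eqref{B4} for it. In Section 4 we verify \eqref{B3} and prove Theorem \ref{theo1}. Theorem \ref{theo2} is proved in Section 5, independently of Sections 2--4. The estimates on the geometry of the random graph are collected in the appendix.

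\section{Proof of Theorem \ref{theo3}}

We use the following martingale CLT (\cite[\S5.5]{LS}).

\begin{theorem}\label{thm:mart}
Let $M^n$ be square integrable martingales on $[0,T_n]$ starting at $0$. Suppose that $\langle M^n\rangle_{T_n}\to1$ in probability. Suppose also that, for each $\kappa>0$, the compensator of $\sum_t(\Delta M^n_t)^2\one\{|\Delta M^n_t|>\kappa\}$ at time $T_n$ tends to $0$ in probability. Then $M^n_{T_n}$ converges in distribution to $\mathcal N(0,1)$.
\end{theorem}

The martingale $M_t=\E_tF$ is a function of $(t,G_t)$. When $e$ is added at time $t$, it jumps by $\E_{t-}\nabla_eF$. Hence
\begin{equation}\label{eq:bracket}
\langle M\rangle_T=\int_0^T\sum_e(\E_t\nabla_eF)^2\,dt,\qquad \V F=\E\langle M\rangle_T .
\end{equation}

Let $\xi_e$ be any random variables with $|\xi_e|\le Z_ew_e$. We claim that for $y\ge1$
\begin{align}
\int_0^{t_y}\sum_e\E(\E_t\xi_e)^2\,dt&\le CN[Z]_8^2\,y^{-1/8},\label{eq:early}\\
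\int_{t_y}^T\sum_e\E(\E_t\xi_e)^2\,dt&\le Cyq\sum_e\E\xi_e^2\le CyN[Z]_8^2 .\label{eq:late}
\end{align}
The second line follows from the inequalities of Jensen and H\"older, since $\E W^2\le C(\eps n)^2$ and $q(\eps n)^2=N$. For the first, let $t=t_x>0$, and let a bar denote a copy that is conditionally independent given the process up to time $t$. By H\"older's inequality, $w_e\le1$ and Lemma \ref{lem:overlap},
\begin{align*}
\sum_e\E(\E_t\xi_e)^2\le\sum_e\E[Z_e\bar Z_ew_e\bar w_e]&\le\Bigl(\sum_e\E Z_e^8w_e\Bigr)^{1/4}\Bigl(\sum_e\E w_e\bar w_e\Bigr)^{3/4}\\&\le C(\eps n)^2[Z]_8^2\,x^{-9/8}.
\end{align*}
Since $|dt|=q\,dx$, integration over $x\ge y$ gives \eqref{eq:early}. The choice $\xi_e=\nabla_eF$, $y=1$ proves \eqref{eq:poinc}.

Now fix $t$ and put $Y_t=q\sum_{e'}(\E_t\nabla_{e'}F)^2$. This is a function of $G_t$, and
\[
|\nabla_eY_t|\le2\,\E_tJ\cdot\E_tX_e=\E_t\xi_e,\qquad\text{where }\xi_e=2(\E_tJ)X_e .
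\]
By \eqref{eq:bracket}, applied to $Y_t$ on $[0,t]$, we have $\V Y_t\le\int_0^T\sum_e\E(\E_{t'}\xi_e)^2dt'$. From \eqref{B2}, \eqref{B3} and H\"older's inequality we get
\[
q\sum_e\E\xi_e^2\le CN^{3/2+3\beta},\qquad[(\E_tJ)Z']_8\le CN^{1/2+2\beta}.
\]
Thus \eqref{eq:early} and \eqref{eq:late} with $y=N^{1/4}$ yield, uniformly in $t$,
\[
\V Y_t\le C\bigl(N^{2-1/32+4\beta}+N^{7/4+3\beta}\bigr)=o(N^2).
\]
For fixed $y$, the part $q^{-1}\int_{t_y}^TY_t\,dt$ of $\langle M\rangle_T$ therefore has standard deviation $o(N)$. The remaining part is nonnegative, and by \eqref{eq:early} and \eqref{B1} its mean is at most $CNy^{-1/8}$. Letting $y\to\infty$ and using \eqref{B4}, we see that $\langle M\rangle_T/\V F\to1$ in probability.

Finally, all possible jumps of $M$ are bounded by $\sup_t\E_tJ$. By Doob's inequality and \eqref{B2} this is $o_\P(\sqrt N)$. So the compensator in Theorem \ref{thm:mart} vanishes w.h.p., and that theorem completes the proof. \qed

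\section{A smoothed version of the hitting time}

In this section we assume \eqref{eq:regime}, and also that $np$ converges.

Let $U=V\setminus S$. Let $L$ and $D$ be the Laplacian and the degree matrix of $G$, restricted to $U\times U$. This imposes a Dirichlet condition on $S$. Let $\mu_i>0$ be the eigenvalues of $D^{-1}L$. For $\theta>0$ put $\Gamma^\theta=(L+\theta D)^{-1}$, extended by zero outside $U$. Since $D\succeq I$, we have $\Gamma^\theta\preceq\theta^{-1}I$.

Let $\delta_u$ be the unit vector at $u\in U$, and let $\delta_u=0$ for $u\in S$. For $e=uv\subset V$ put $b_e=\delta_u-\delta_v$. Note that
\begin{equation}\label{eq:complete}
\sum_{e\subset V}b_eb_e^T\preceq|V|\,I .
\end{equation}
The volume of a vertex set is the sum of its degrees. Define
\begin{gather*}
\hat w(v)=\eps^2(\vol C_v+2)(1+\eps\diam C_v),\qquad
z(u)=\begin{cases}1,&u\in S,\\ d_u+\eps\Gamma^{\eps^3}_{uu},&u\in U,\\ \hat w(u)/w(u),&u\notin V,\end{cases}\\
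\hat W=\sum_uz(u)w(u),\qquad R_e=b_e^T\Gamma^{\eps^3}b_e,\qquad\Sigma=\sum_{e\subset V}\frac1{1+R_e}.
\end{gather*}
Then $z\ge1$, and $z(v)\ge1+\eps\diam C_v$ for $v\notin V$. The following three lemmas are proved in the appendix.

\begin{lem}\label{lem:local}
For all $j,k$ we have $\|\sum_uz(u)^kw(u)\|_j\le C\eps n$. In particular, $\|\eps^3\tr D\Gamma^{\eps^3}\|_j\le CN$.
\end{lem}

\begin{lem}\label{lem:foster}
For every $k$ we have $\|\Sigma\|_k\le CnN$.
\end{lem}

\begin{lem}\label{lem:giant}
\begin{enumerate}
\item For every $k$, the eigenvalues of $\cC_1$ satisfy $\sum_{i\ge2}(\eps^3/\lambda_i)^k=O_\P(N)$.
\item For every $\kappa>0$, we have $\sup_a\P(|\eps^3K_n-a|\le\kappa\sqrt N)\le C\kappa+o(1)$.
\end{enumerate}
\end{lem}

Fix $\alpha=10^{-4}$ and put
\[
\eta=\eps^3N^{-\alpha},\quad\Gamma=\Gamma^\eta,\quad\cG=\eps^3\Gamma^{1/2}D\Gamma^{1/2},\quad\zeta_e=\frac{\Gamma^{1/2}b_e}{(1+b_e^T\Gamma b_e)^{1/2}} .
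\]
The eigenvalues of $\cG$ are $\kappa_i=\eps^3/(\mu_i+\eta)\le N^\alpha$. Also $|\zeta_e|\le1$ and $1+\eps\Gamma_{uu}\le N^\alpha z(u)$. We study the functionals $F_\varphi=\tr\varphi(\cG)$, where $\varphi$ is $1$-Lipschitz on $[0,N^\alpha]$ and $\varphi(0)=0$. By interlacing,
\begin{equation}\label{eq:interlace}
\text{a Dirichlet condition at $j$ more vertices changes $F_\varphi$ by at most $jN^\alpha$.}
\end{equation}
A component $C_v$ containing a Dirichlet vertex contributes at most $\eps^3\vol C_v\diam C_v\le\hat w(v)$ to $|F_\varphi|$.

\begin{lem}\label{lem:first}
Let $e=uv\notin G$. If $u,v\notin V$, then $\nabla_eF_\varphi=0$. Otherwise
\begin{equation}\label{eq:first}
|\nabla_eF_\varphi|\le\begin{cases}(1+\eps\Gamma_{uu})\,\hat w(v),&u\in V,\ v\notin V,\\ \zeta_e^T\cG\zeta_e+\eps^3(\Gamma_{uu}+\Gamma_{vv}),&u,v\in V.\end{cases}
\end{equation}
In particular, $|\nabla_eF_\varphi|\le3N^\alpha z(u)z(v)w_e$. Moreover, the variable $J$ of $F_\varphi$ is at most $C\bar J$, where $\bar J=N^\alpha+\max_{v\notin V}\hat w(v)$, and $\|\bar J\|_k\le CN^\alpha$ for every $k$.
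\end{lem}

\begin{proof}
If a modification moves all $\kappa_i$ in the same direction, then it changes $F_\varphi$ by at most as much as it changes $\tr\cG=\eps^3\tr D\Gamma$. Adding $b_eb_e^T$ to $L$ lowers all $\kappa_i$. By the Sherman--Morrison formula it lowers $\tr\cG$ by $\zeta_e^T\cG\zeta_e$. Adding a nonnegative diagonal matrix $\Delta$ to $D$ raises all $\kappa_i$. It lowers $\Gamma$, so it raises $\tr\cG$ by at most $\eps^3\tr\Delta\Gamma$. This proves the second case of \eqref{eq:first}.

In the first case, begin by attaching $C_v$ with zero entries in $D$. This leaves the nonzero $\kappa_i$ unchanged. The new matrix $\Gamma^+$ satisfies
\begin{equation}\label{eq:attach}
\Gamma^+_{xx}\le\Gamma_{uu}+1+\diam C_v\qquad(x\in C_v).
\end{equation}
Then add the missing degrees, whose sum is $\vol C_v+2$. This proves the first case. It also shows that \eqref{eq:attach} holds in $G+e$.

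To compare $G$ with $G+e$ or $G+e+e'$, impose Dirichlet conditions in both graphs at the rooted endpoints of the new edges. The two operators then differ by at most four newly rooted components, each containing a Dirichlet vertex. So $J\le C\bar J$ by \eqref{eq:interlace}. Finally, for $k\ge2$,
\[
\max_{v\notin V}\hat w(v)^k\le\sum_{v\notin V}\frac{\hat w(v)^k}{|C_v|}\le\eps^2\sum_vz(v)^kw(v).
\]
The right side has mean at most $CN$. It suffices to take $k\ge1/\alpha$.
\end{proof}

\begin{lem}\label{lem:compare}
Uniformly in $\varphi$,
\[
F_\varphi=\sum_{i\ge2}\varphi\Bigl(\frac{\eps^3}{\lambda_i+\eta}\Bigr)+O_\P(N^{1/10+\alpha}),
\]
where the $\lambda_i$ are the eigenvalues of $\cC_1$. Moreover, $\|\tr\cG^k\|_2\le CN$ for $k\le100$.
\end{lem}

\begin{proof}
By symmetry we may take $S$ to be a uniform $s$-set independent of $G$. W.h.p.\ $|\cC_1|\asymp\eps n$, and all other components are \emph{small}, meaning that they have at most $N^{1/2}\eps^{-2}$ vertices (\cite[Chapter 5]{JLR}). So w.h.p.\ $\cC_1$ is rooted, and $|\cC_1\cap S|=O_\P(N^{1/10})$. By \eqref{eq:interlace}, the contribution of $\cC_1$ has the claimed form.

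Given $G$, a small component $C_v$ is rooted with probability at most $s|C_v|/n\le1/2$. By Lemma \ref{lem:local}, the rooted small components thus contribute at most
\[
\frac sn\,\E\sum_{v:\,C_v\text{ small}}\hat w(v)\le\frac{2s}n\,\E\sum_{v\notin V}\hat w(v)\le CN^{1/10}
\]
in expectation. This proves the first claim.

The function $x^k$ has Lipschitz constant at most $kN^{(k-1)\alpha}$ on $[0,N^\alpha]$. The first claim and Lemma \ref{lem:giant}(1) therefore give $\tr\cG^k=O_\P(N)$. Lemmas \ref{lem:first} and \ref{lem:local}, together with \eqref{eq:poinc}, give $\V\tr\cG^k\le CN^{1+2k\alpha}=o(N^2)$. Hence the mean of $\tr\cG^k$ is also $O(N)$.
\end{proof}

We can now remove the factor $N^\alpha$ from the bound on the first differences.

\begin{lem}\label{lem:sharp}
$F_\varphi$ satisfies \eqref{B1}.
\end{lem}

\begin{proof}
Put $\tilde z(u)=z(u)+\eps\Gamma_{uu}$. By \eqref{eq:first} we may take
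\[
Z_e=2\tilde z(u)\tilde z(v)+\one\{e\subset V\}\,\zeta_e^T\cG\zeta_e .
\]
By Jensen's inequality and $b_e^T\Gamma b_e\ge R_e$,
\[
(\zeta_e^T\cG\zeta_e)^8\le(\zeta_e^T\cG^{16}\zeta_e)^{1/2}\le\eps\,b_e^T\Gamma^{1/2}\cG^{16}\Gamma^{1/2}b_e+\frac1{\eps(1+R_e)}.
\]
By \eqref{eq:complete}, the sum over $e\subset V$ is at most $\eps^{-2}|V|\tr\cG^{17}+\Sigma/\eps$. By Lemmas \ref{lem:foster} and \ref{lem:compare}, its mean is at most $C(\eps n)^2$.

Let $g_i$ be $D$-orthonormal eigenfunctions, so that $\Gamma^\theta_{uu}=\sum_ig_i(u)^2/(\mu_i+\theta)$. Put $\omega_u=\eps^{-2}\sum_i\kappa_i^{65}g_i(u)^2$. Then $\sum_u\omega_u\le\eps^{-2}\tr\cG^{65}$. Splitting the sum for $\Gamma_{uu}$ according to whether $\kappa_i\le a$ gives
\[
\eps\Gamma_{uu}\le(1+a)\,\eps\Gamma^{\eps^3}_{uu}+a^{-64}\omega_u .
\]
With $a=(1+\omega_u)^{1/64}$ we obtain $\tilde z(u)^{32}\le C(z(u)^{64}+\omega_u)$. Hence $\E\sum_u\tilde z(u)^{32}w(u)\le C\eps n$, and
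\[
\E\Bigl(\sum_u\tilde z(u)^8w(u)\Bigr)^2\le\E\Bigl[\Bigl(\sum_u\tilde z(u)^{32}w(u)\Bigr)^{1/2}W^{3/2}\Bigr]\le C(\eps n)^2.\qedhere
\]
\end{proof}

Let $\ell=1/\alpha$. By the invertibility of the Vandermonde matrix, there are constants $\chi_1,\dots,\chi_{\ell+1}$ with $\sum_j\chi_jj^i=\one\{i=1\}$ for $0\le i\le\ell$. Put
\[
f(x)=\frac1\eta\sum_j\chi_j\log(x+j\eta).
\]
Taylor's formula gives $|f(x)-1/x|\le C\eta^\ell x^{-\ell-1}$ for all $x>0$. Since $\sum_j\chi_j=0$, we also have $f(\infty)=0$ and $|f'(x)|\le C(x+\eta)^{-2}$. Therefore
\begin{equation}\label{eq:F}
F:=\eps^3\sum_if(\mu_i)=N^\alpha\sum_j\chi_j\log\det(L+j\eta D)
\end{equation}
equals a constant times some $F_\varphi$.

\begin{prop}\label{prop:F}
We have $F=\eps^3K_n+o_\P(\sqrt N)$, and $F$ satisfies \eqref{B1}, \eqref{B2} and \eqref{B4}.
\end{prop}

\begin{proof}
By Lemma \ref{lem:giant}(1),
\[
\eps^3\sum_{i\ge2}|f(\lambda_i)-1/\lambda_i|\le CN^{-1}\sum_{i\ge2}(\eps^3/\lambda_i)^{\ell+1}=O_\P(1).
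\]
So the first claim follows from Lemma \ref{lem:compare}. Together with Lemma \ref{lem:giant}(2) and Chebyshev's inequality it gives \eqref{B4}. Conditions \eqref{B1} and \eqref{B2} follow from Lemmas \ref{lem:sharp} and \ref{lem:first}.
\end{proof}

\section{Proof of Theorem \ref{theo1}}

\begin{prop}\label{prop:second}
Under the assumptions of Section 3, the functional \eqref{eq:F} satisfies \eqref{B3}.
\end{prop}

\begin{proof}
Only pairs $e,e'\notin G$ contribute. Call them \emph{linked} if $e=e'$, or if some unrooted component contains an endpoint of each. Write $X_e=X_e^{(1)}+X_e^{(2)}$, where $X_e^{(1)}$ collects the $e'$ that are not linked to $e$.

\emph{Pairs that are not linked.} Fix $\theta=j\eta\le\eps^3$ and put $A=L+\theta D$. For $e=uv$ define a matrix $B_e\succeq0$ on $U$ as follows.
\begin{itemize}
\item If $u,v\notin V$, let $B_e=0$.
\item If $u,v\in V$, let $B_e=b_eb_e^T+\theta(\delta_u\delta_u^T+\delta_v\delta_v^T)$.
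\item If $u\in V$ and $v\notin V$, let $A+B_e$ be the Schur complement onto $U$ of the matrix for $G+e$. Then $B_e=c_e\delta_u\delta_u^T$. Testing with a function that is constant on $C_v\cup\{u\}$ gives $0\le c_e\le\theta(\vol C_v+2)$.
\end{itemize}
The determinant for $G+e$ is $\det(A+B_e)$ times a factor depending only on $e$ and the attached component. If $e,e'$ are not linked, the determinant for $G+e+e'$ is $\det(A+B_e+B_{e'})$ times both factors.

For $O\succeq0$ write $Q(O)=I-(I+O)^{-1}$, and put $Q_e=Q(A^{-1/2}B_eA^{-1/2})$. Then $0\preceq Q_e\preceq I$, and $Q_e$ has rank at most two. The identity
\[
I+O+O'=(I+O)\bigl(I-Q(O)Q(O')\bigr)(I+O')
\]
shows that
\[
\nabla_e\nabla_{e'}\log\det A=\log\det(I-Q_eQ_{e'}).
\]
This is at most $2\tr Q_eQ_{e'}$ in modulus if $\tr Q_eQ_{e'}\le1/2$. If the trace exceeds $1/2$ for some $j$, we use $|\nabla_e\nabla_{e'}F|\le C\bar J$ instead. Hence
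\begin{equation}\label{eq:X1}
X_e^{(1)}\le C\bar J\sum_j\tr HQ_e,\qquad H=q\sum_{e'\notin G}Q_{e'},
\end{equation}
where $H$ and $Q_e$ depend on $j$.

We claim that the Hilbert--Schmidt norm of $H$ satisfies
\begin{equation}\label{eq:H}
\bigl\|\,\|H\|_{\HS}\bigr\|_k\le CN^{1/2+\alpha}\qquad\text{for every }k.
\end{equation}
We have $x^TQ(O)x=\min_y\{|x-y|^2+y^TOy\}$. Inserting the minimizer for $O_1$ shows that $Q(O_1+O_2)\preceq3Q(O_1)+2O_2$ whenever $0\preceq O_2\preceq I$. Apply this to the two terms of $B_e$ for $e\subset V$, and use $Q(O)\preceq O$ for the other pairs. For each $u\in U$, the coefficients of $\delta_u\delta_u^T$ that arise sum to at most $\theta\eps^{-2}\hat W$. We obtain
\[
H\preceq3H_1+\frac{2\hat W}{\eps n}\,\theta A^{-1},\qquad H_1=q\sum_{e\subset V}\frac{A^{-1/2}b_eb_e^TA^{-1/2}}{1+r_e},
\]
where $r_e=b_e^TA^{-1}b_e\ge R_e$. Here $\|\theta A^{-1}\|_{\HS}^2\le\theta\tr D\Gamma^\theta\le\eps^3\tr D\Gamma^{\eps^3}$. By symmetry in $e,e'$ and by \eqref{eq:complete},
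\[
\|H_1\|_{\HS}^2\le q^2\sum_{e,e'\subset V}\frac{(b_e^TA^{-1}b_{e'})^2}{(1+r_{e'})^2}\le\frac{q^2|V|}\theta\sum_{e'\subset V}\frac{r_{e'}}{(1+r_{e'})^2}\le\frac{q^2|V|\,\Sigma}\eta .
\]
Lemmas \ref{lem:local} and \ref{lem:foster} now give \eqref{eq:H}.

We always have $\tr Q_e\le2$. For $u\in V$ and $v\notin V$ we also have $\tr Q_e\le c_e\Gamma^\theta_{uu}\le z(u)\hat w(v)$, because $\theta\Gamma^\theta\preceq\eps^3\Gamma^{\eps^3}$. Consequently
\begin{equation}\label{eq:HQ}
\tr HQ_e\le2\|H\|_{\HS}\,z(u)z(v)w_e,\qquad q\sum_{e\notin G}(\tr HQ_e)^2\le2\|H\|_{\HS}^3 .
\end{equation}

\emph{Linked pairs.} We claim that
\begin{equation}\label{eq:X2}
X_e^{(2)}\le C\bar J\Bigl(1+\frac{\hat W}{\eps n}\Bigr)z(u)^2z(v)^2w_e .
\end{equation}
If $u,v\in V$, then only $e'=e$ contributes, and the claim is clear. In the other two cases we use $q|C_x|\le\hat w(x)/(\eps n)$.

Let $u\in V$ and $v\notin V$. A linked pair has the form $e'=xy$ with $x\in C_v$. At most $|C_v|(\hat W+\eps n)$ such pairs have $y\in V\cup C_v$, and each contributes at most $Cq\bar J$. For any other $y$ we have $\nabla_{e'}F(G)=0$. By \eqref{eq:first} and \eqref{eq:attach},
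\[
|\nabla_{e'}F(G+e)|\le CN^\alpha z(u)z(v)\hat w(y).
\]
Summation over $x$ and $y$ gives \eqref{eq:X2}.

Let $u,v\notin V$. Then $\nabla_e\nabla_{e'}F=\nabla_eF(G+e')$. This vanishes unless $e'=xy$ with $x\in C_u\cup C_v$ and $y\in V$. Say $x\in C_u$. We assert that
\[
|\nabla_e\nabla_{e'}F|\le CN^\alpha z(y)z(u)\hat w(v).
\]
If $C_u\ne C_v$, this follows from \eqref{eq:first} and \eqref{eq:attach}. If $C_u=C_v$, apply \eqref{eq:first} to $\nabla_{e'}F(G+e)$ and to $\nabla_{e'}F(G)$, noting that the addition of $e$ at most doubles $\hat w(v)$. Summation over $x$ and $y$ again gives \eqref{eq:X2}.

By \eqref{eq:X1}, \eqref{eq:HQ} and \eqref{eq:X2} we may take
\[
Z'_e=C\bar J\Bigl(1+\frac{\hat W}{\eps n}+\sum_j\|H\|_{\HS}\Bigr)z(u)^2z(v)^2 .
\]
Lemmas \ref{lem:local} and \ref{lem:first} and the bound \eqref{eq:H} give $[Z']_k\le CN^{1/2+2\alpha}$. Using the second part of \eqref{eq:HQ}, they also give $\|q\sum_eX_e^2\|_k\le CN^{3/2+5\alpha}$. Since $5\alpha<\beta$, the proof is complete.
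\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1}]
Assume \eqref{A}. Let $a_n$ be a median of $K_n$, and let $\sigma_n$ be its interquartile range divided by that of $\mathcal N(0,1)$. Every subsequence has a further subsequence along which $np$ converges in $[1,\infty]$. If the limit is infinite, Theorem \ref{theo2} applies. If it is finite, Theorem \ref{theo3} and Propositions \ref{prop:F} and \ref{prop:second} show that $\V F\asymp N$ and that $(\eps^3K_n-\E F)/\sqrt{\V F}$ converges to $\mathcal N(0,1)$. The squared scale of $K_n$ is then of order $N\eps^{-6}=n\eps^{-3}$. In both cases the quantiles converge. So along the subsequence the CLT holds with $a_n,\sigma_n$, and $\sigma_n$ has the stated order. Hence the same is true for the full sequence. By convergence of types, any other admissible scale is asymptotic to $\sigma_n$.

Conversely, suppose that the CLT holds. Then the largest atom of $K_n$ tends to $0$. Since $K_n\ge0$, we also have $a_n/\sigma_n\to\infty$, so that $K_n/a_n\to1$ in probability.

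If $n^2(1-p)$ is bounded along a subsequence, then $G$ is complete with probability bounded below. This gives an atom, which is a contradiction.

If $n^{1/3}(np-1)$ is bounded above along a subsequence, then $\cC_1$ is a tree with probability bounded below. See \cite{Ald} for the critical window and \cite[Chapter 5]{JLR} for smaller $p$. Given that $\cC_1$ is a tree on $t$ vertices, it is a uniform labelled tree. Bounded values of $t$ would produce an atom, so we may assume $t\to\infty$. By \eqref{eq:K}, such a tree has $K=2\mathsf W/(t-1)-t+\frac12$, where $\mathsf W$ is the sum of the distances over all pairs of vertices. By \cite{Jan}, $t^{-5/2}\mathsf W$ has a nondegenerate limit law. This contradicts $K_n/a_n\to1$.
\end{proof}

\section{Proof of Theorem \ref{theo2}}

Let $d=np\to\infty$. Let $\mathcal E$ be the event that
\begin{itemize}
\item $|\cC_1|>3n/4$, and $G$ has at most $1.05\,nd/2$ edges;
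\item every set of more than $3n/4$ vertices spans at least $0.55\,nd/2$ edges;
\item if $p>1/2$, any two vertices have at least $n/8$ common neighbours.
\end{itemize}
Chernoff's inequality and union bounds give $\P(\mathcal E^c)\le e^{-cn}$. Since $K_n\le n^3$, the event $\mathcal E^c$ is negligible below. Let $x_i=1-\lambda_i$ be the eigenvalues of the transition matrix of $\cC_1$. The next lemma is proved in the appendix.

\begin{lem}\label{lem:large}
For every $k$, with expectations restricted to $\mathcal E$,
\[
\E\sum_{i\ge2}\lambda_i^{-k}\le Cn,\qquad\E\sum_{i\ge2}x_i^{2k}\le Cnd^{-k},\qquad\E\bigl[(\vol C_v+2)^k;\,v\notin\cC_1\bigr]\le Ce^{-cd}.
\]
\end{lem}

Fix $e=uv$. We will show that
\begin{equation}\label{eq:goal}
d^2\bigl(K_n(G+e)-K_n(G-e)\bigr)\to-2\quad\text{in }L^2 .
\end{equation}
The Efron--Stein inequality then gives
\[
\V\bigl(K_n+2|E(G)|/d^2\bigr)=o\bigl(n^2p(1-p)d^{-4}\bigr).
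\]
The binomial variable $|E(G)|$ is asymptotically normal, with variance $\sim n^2p(1-p)/2\to\infty$. So Theorem \ref{theo2} follows from \eqref{eq:goal}.

The left side of \eqref{eq:goal} does not depend on the state of $e$. We may therefore condition on $\one\{e\in G\}=\iota$, where $\iota=\one\{p>1/2\}$. This at most doubles expectations of nonnegative variables. Let $\tau=1-2\iota$, and let a prime refer to the graph in which the state of $e$ is flipped.

From now on $D$ and $m$ are the degree matrix and the number of edges of $\cC_1$. Let $\phi_i$ be orthonormal eigenvectors of $D^{1/2}PD^{-1/2}$. For a function $h$ write $h(x)_{uv}=\sum_{i\ge2}h(x_i)\phi_i(u)\phi_i(v)$. Put
\[
\Gamma_{uv}=\frac{((1-x)^{-1})_{uv}}{\sqrt{d_ud_v}},\qquad\text{so that}\qquad(\Gamma D\Gamma)_{uv}=\frac{((1-x)^{-2})_{uv}}{\sqrt{d_ud_v}},\qquad\Gamma D\one=0 .
\]
Call a symmetric matrix $\Gamma$ \emph{admissible} for a connected graph if $R_{\rm eff}(y,y')=\Gamma_{yy}+\Gamma_{y'y'}-2\Gamma_{yy'}$ for all $y,y'$. The matrix above is admissible for $\cC_1$. For any admissible matrix, \eqref{eq:K} gives
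\begin{equation}\label{eq:gauge}
K=\tr D\Gamma-\frac1{2m}\one^TD\Gamma D\one .
\end{equation}

Write $O_*(a)$ for a variable whose $L^k$ norms are $O(a)$ for all $k$. Write $o_*(a)$ if it is in addition $o_\P(a)$. In that case its $L^2$ norm is $o(a)$. Variables are set to zero off $\mathcal E$, and also when the vertices involved are not in $\cC_1$.

By symmetry, Jensen's inequality and Lemma \ref{lem:large},
\begin{equation}\label{eq:diag}
\bigl(|x|^j(1-x)^{-2}\bigr)_{uu}=O_*(d^{-j/2})\qquad(j\ge0).
\end{equation}
Suppose that $|h(x)|\le Cx^2(1-x)^{-2}$. Then $h(x)_{uv}=O_*(1/d)$ by the Cauchy--Schwarz inequality. By symmetry, $\E\,h(x)_{uv}^2\le Cn^{-2}\E\sum_{i\ge2}h(x_i)^2\le C/(nd^2)$. Hence $h(x)_{uv}=o_*(1/d)$.

If $u,v\notin\cC_1$, then $K'=K$. Let $u\in\cC_1$ and $v\notin\cC_1$. Extend $\Gamma$ to $C_v$ by copying the row and column of $u$, and add the Green function of $C_v+e$ grounded at $u$. The result is positive semidefinite and admissible for the new graph. So \eqref{eq:gauge} gives
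\[
0\le K'-K\le(\vol C_v+2)(\Gamma_{uu}+|C_v|).
\]
By Lemma \ref{lem:large} and \eqref{eq:diag}, these cases contribute $O(e^{-cd})$ to the $L^2$ norm in \eqref{eq:goal}.

Now let $u,v\in\cC_1$. Put $b=\delta_u-\delta_v$, $a=\delta_u+\delta_v$ and $R=b^T\Gamma b$. On $\mathcal E$ we have $1+\tau R\ge1/2$. The matrix $\Gamma'=\Gamma-\tau\Gamma bb^T\Gamma/(1+\tau R)$ is admissible for the new graph. So \eqref{eq:gauge} gives
\begin{equation}\label{eq:update}
\begin{split}
\tau(K'-K)={}&\Gamma_{uu}+\Gamma_{vv}-b^T\Gamma D\Gamma b\\
&+\tau\,\frac{R\,b^T\Gamma D\Gamma b-(\Gamma b)_u^2-(\Gamma b)_v^2}{1+\tau R}-\tau\,\frac{a^T\Gamma'a}{2m+2\tau}.
\end{split}
\end{equation}
Concentration of the degrees and of $m$ gives $d/d_u=1+o_*(1)$ and $d\pi_u=p+o_*(1)$. Moreover,
\begin{gather*}
(1)_{uu}=1-\pi_u,\qquad(x)_{uu}=-\pi_u,\qquad(x^2)_{uu}=\frac1{d_u}\sum_{y\sim u}\frac1{d_y}-\pi_u=\frac{1-p+o_*(1)}d,\\
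(1)_{uv}=-\sqrt{\pi_u\pi_v},\qquad(x)_{uv}=\frac\iota{\sqrt{d_ud_v}}-\sqrt{\pi_u\pi_v}.
\end{gather*}
Expand $(1-x)^{-1}$ and $(1-x)^{-2}$ to second order on the diagonal, and to first order off the diagonal. Up to errors $o_*(d^{-2})$ we find
\begin{align*}
\Gamma_{uu}&=\frac1{d_u}+\frac{1-3p}{d^2},&(\Gamma D\Gamma)_{uu}&=\frac1{d_u}+\frac{3-6p}{d^2},\\
\Gamma_{uv}&=\frac{\iota-2p}{d^2},&(\Gamma D\Gamma)_{uv}&=\frac{2\iota-3p}{d^2}.
\end{align*}
Up to such errors, the first line on the right of \eqref{eq:update} is $(4\iota-4)d^{-2}$, and the next term is $\tau(4-2)d^{-2}$. The last term is $O_*(n^{-1}d^{-2})$. Since $4\iota-4+2\tau=-2$, this proves \eqref{eq:goal}. \qed

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:overlap}]
Let $S'$ contain each vertex independently with probability $1-e^{-\eps^2}$. Let $V'$ be the union of the components meeting $S\cup S'$. Then
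\[
w(u)\le2\P(u\in V'\mid G),\qquad w_{uv}\le4\P(u,v\in V'\mid G).
\]
Given $G_t$, we generate $V'$ by Sellke's construction \cite{Sel}. Give each component $B$ of $G_t$ an independent exponential variable $\xi_B$ of rate $|B|$. A component avoids $S'$ and receives no new edge from $j$ explored vertices with probability $\exp(-|B|(\eps^2+(T-t)j))$. Hence $V'$ has the law of the smallest union of components of $G_t$ that contains $S$ and every $B$ with $\xi_B\le\eps^2+(T-t)|V'|$.

Take $t=0$ and $j\le n$. Then $|V'|\ge j$ implies that $s$ plus a $\mathrm{Bin}(n,1-e^{-\eps^2-Tj})$ variable is at least $j$. We have $s\le\eps^2n$ and $1\le nT\le1+C\eps$. So the mean of this sum is at most
\[
j+2\eps^2n+C\eps j-cj^2/n\le j-c'j^2/n\qquad\text{for }j\ge C'\eps n .
\]
By Chernoff's inequality,
\begin{equation}\label{eq:Vtail}
\P(|V'|\ge x\eps n)\le e^{-cx^3N}\qquad(x\ge C).
\end{equation}
This gives the bound on $W$.

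Now let $t=t_y$ and $\delta=y\eps$. Let $V',V''$ be conditionally independent copies given $G_t$. It suffices to bound $\E|V'\cap V''|^2$. Put $x=Cy^{1/8}$. By \eqref{eq:Vtail}, the event $|V'|\vee|V''|\ge x\eps n$ contributes at most $C(\eps n)^2y^{-3/2}$. Off this event, with $\rho=Cxy\eps^2$,
\[
|V'\cap V''|\le\sum_{B\cap S\ne\emptyset}|B|+\sum_B|B|\,\one\{\xi'_B\le\rho,\ \xi''_B\le\rho\}.
\]
The component of a given vertex in $G_t$ is dominated by a branching process of mean at most $1-\delta$. Its size therefore has $k$th moment at most $C\delta^{1-2k}$. This remains true after conditioning on another component. So the first sum has second moment at most
\[
C(s^2\delta^{-2}+s\delta^{-3})\le C(\eps n)^2y^{-2}.
\]
The second sum has second moment at most
\[
\rho^4\,\E\Bigl(\sum_B|B|^3\Bigr)^2+\rho^2\,\E\sum_B|B|^4\le C\rho^4(n^2\delta^{-6}+n\delta^{-9})+C\rho^2n\delta^{-5}.
\]
Since $n\delta^3\ge N\ge1$, this is at most $Cx^4(\eps n)^2y^{-2}\le C(\eps n)^2y^{-3/2}$.
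\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
By H\"older's inequality, $(\sum z^kw)^j\le(\sum z^{2jk}w)^{1/2}W^{j-1/2}$. So it suffices to treat $j=1$, and we bound the ingredients of $z$ separately.

\emph{Degrees.} A vertex $u\notin S\cup S'$ lies in $V'$ only if it has a neighbour in the corresponding set for $G-u$. That set is independent of the edges at $u$, and its mean size is at most $C\eps n$. Hence $\E\sum_ud_u^kw(u)\le C\eps n$. On an unrooted component $w$ is constant. By Jensen's inequality, the same bound therefore holds for $\sum_{v\notin V}(\vol C_v/|C_v|)^kw(v)$.

\emph{Thin balls.} Let $x\ge1$ and $r=\lceil5x/\eps\rceil$. Call $u$ \emph{thin} if some vertex is at distance exactly $r$ from $u$, while the ball of radius $r$ about $u$ has at most $x\eps^{-2}$ vertices. We follow an argument of \cite{NP}. Put $l=\lceil1/\eps\rceil$. A branching process with offspring law $\mathrm{Bin}(n,p)$ survives $l$ generations with probability at most $\min\{C\eps,1-c\}$. So breadth first search from $u$ survives its first $l$ levels with probability at most $C\eps$. From any level with at most $l$ vertices, it dies within $l$ further levels with conditional probability at least $c$. If $u$ is thin, then at most $x/\eps$ of the first $r$ levels have more than $l$ vertices. The search must then survive $\lfloor x\rfloor$ successive such trials. Hence
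\begin{equation}\label{eq:thin}
\P(u\text{ is thin})\le C\eps e^{-cx}.
\end{equation}

\emph{Rooted vertices.} Let $u\in U$ not be thin. Then the ball of radius $r$ meets $S$ or has more than $\eps^{-2}$ vertices. In either case every function $g$ on $U$ satisfies $g(u)^2\le2r\,g^TLg+2\eps^2g^TDg$. So $\eps\Gamma^{\eps^3}_{uu}\le Cx$, and \eqref{eq:thin} gives the required moments.

\emph{Unrooted vertices.} Explore $C_v$ one vertex at a time, and let $A_i$ be the number of active vertices after $i$ steps. As long as at most $\eps n/2$ vertices have been found, the mean number of new vertices in a step is at least $1+\eps/2$. A direct computation shows that $\exp(-\eps A_i/4+\eps^2i/16)$ is then a supermartingale. Thus $\E[e^{\eps^2|C_v|/16};|C_v|\le\eps n/2]\le1$, and so
\[
\E\bigl[e^{\eps^2|C_v|/16}-1;\,|C_v|\le\eps n/2\bigr]\le\P(|C_v|>\eps n/2)\le\E W/n\le C\eps .
\]
By symmetry we may take $S$ uniform. A component of size $x\eps^{-2}>\eps n/2$ is then unrooted with probability at most $\exp(-xN^{-9/10})\le\exp(-cx^{1/10})$. Altogether,
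\[
\E\sum_{v\notin V}(\eps^2|C_v|)^k\le C\eps n\qquad(k\ge1).
\]
If $\eps\diam C_v>12x$, then $v$ is thin or $\eps^2|C_v|>x$. Hence $\E\sum_{v\notin V}(\eps\diam C_v)^kw(v)\le C\eps n$. We conclude with H\"older's inequality, since
\[
z(v)\le\frac{\vol C_v+2}{|C_v|}\,(1+\eps^2|C_v|)(1+\eps\diam C_v).
\]
The last claim of the lemma holds because $\eps^3\tr D\Gamma^{\eps^3}\le\eps^2\sum_{u\in U}z(u)^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:foster}]
Let $E(V)$ be the set of edges of $G$ inside $V$. Each of them has $R_e\le1$. As in Foster's theorem, $\sum_{e\in E(V)}R_e=\tr L\Gamma^{\eps^3}$. Therefore
\[
\Xi:=\sum_{e\in E(V)}(1-R_e)=\bigl(|E(V)|-|U|\bigr)+\eps^3\tr D\Gamma^{\eps^3}.
\]
Explore $V$ starting from $S$. The number of active vertices satisfies $A_i\le s+(np-1)i+M_i$, where $M$ is a sum of independent centred $\mathrm{Bin}(n,p)$ variables. Burkholder's inequality gives $\|\max_{i\le|V|}|M_i|\|_k\le C\sqrt{\eps n}\le C\eps^2n$. So $\|\max_iA_i\|_k\le C\eps^2n$. Given the search forest, $|E(V)|-|U|$ is binomial with at most $|V|\max_iA_i$ trials and success probability $p$. Together with Lemma \ref{lem:local}, this gives $\|\Xi\|_k\le CN$ and $\|p|E(V)|\|_k\le CN$.

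If $e\subset V$ is not an edge, then $1-R_e(G+e)\ge1/(1+R_e(G))$ and $\Sigma(G+e)\ge\Sigma(G)$. For every function $g$,
\[
\E\sum_{e\in G}g(e,G)=\frac p{1-p}\,\E\sum_{e\notin G}g(e,G+e).
\]
Take $g(e,G)=\one\{e\subset V\}(1-R_e)(p\Sigma)^{k-1}$, which is nonnegative for $e\in G$. We get
\[
\E\bigl[\Xi\,(p\Sigma)^{k-1}\bigr]\ge\E\bigl[(p\Sigma-p|E(V)|)(p\Sigma)^{k-1}\bigr].
\]
H\"older's inequality now yields $\|p\Sigma\|_k\le\|\Xi+p|E(V)|\|_k\le CN$.
\end{proof}

For Lemma \ref{lem:giant} we need a deterministic estimate. (For fixed $np$, the bottom of the limiting spectrum is studied much more precisely in \cite{HMT}.)

\begin{lem}\label{lem:cells}
Let a connected multigraph be partitioned into connected cells. Let each cell contain a marked vertex $a$, have volume $v_a$, and have radius $r_a$ about $a$. Let $\mathsf K$ be a multigraph on the marked vertices whose combinatorial Laplacian has spectral gap at least $\gamma$. Suppose that the edges $\mathsf e$ of $\mathsf K$ are realized by edge-disjoint paths of lengths $l_{\mathsf e}$. Then
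\[
\sum_{i\ge2}\lambda_i^{-k}\le C_{k,\gamma}\Bigl[\Bigl(\sum_av_a^{2k}\Bigr)^{1/2}\Bigl(\sum_{\mathsf e}l_{\mathsf e}^{2k}\Bigr)^{1/2}+\sum_a(v_ar_a)^k\Bigr].
\]
\end{lem}

\begin{proof}
For a function $g$, let $\partial g$ be its gradient along the edges, and let $\bar g$ be its average over the marked vertices. We define two linear maps from edge functions to $\ell^2(d)$.

The map $\mathcal T_1$ sums along the paths, applies the pseudo-inverse of the gradient operator of $\mathsf K$, and extends the result constantly to the cells. These three maps have singular values $l_{\mathsf e}^{1/2}$, at most $\gamma^{-1/2}$, and $v_a^{1/2}$, respectively. The map $\mathcal T_2$ sums along a fixed shortest path, inside the cell, from the marked vertex. It is block diagonal, and its blocks have squared Hilbert--Schmidt norm at most $v_ar_a$.

We have $(\mathcal T_1+\mathcal T_2)\partial g=g-\bar g$. Testing on the span of the eigenfunctions for $\lambda_2,\dots,\lambda_{i+1}$ shows that the $i$th singular value of $\mathcal T_1+\mathcal T_2$ is at least $\lambda_{i+1}^{-1/2}$. The claim follows from the triangle and H\"older inequalities for Schatten norms.
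\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:giant}]
(1) Suppose first that $np\to1$. By \cite[Theorem 2]{DKLP}, every property that holds w.h.p.\ in the following model holds w.h.p.\ for $\cC_1$.
\begin{itemize}
\item Take $n$ independent Poisson variables, with a random parameter that is w.h.p.\ $\asymp\eps$. Keep those that are at least $3$, conditioned on an even sum. Let $\mathsf K$ be a random multigraph with these degrees $D_a$.
\item Replace the edges by paths of independent $\mathrm{Geom}(1-\mu)$ lengths, where $1-\mu\asymp\eps$.
\item Attach an independent Poisson$(\mu)$ Galton--Watson tree to every vertex.
\end{itemize}
W.h.p.\ $\mathsf K$ is an expander with $\asymp N$ vertices and edges (\cite[Lemma 3.5]{DKLP}). Moreover, $\sum_aD_a^k=O_\P(N)$.

Assign each path to one of its ends. Let the cell of $a$ consist of $a$, the interior vertices of its paths, and all trees attached to these vertices. The size of one tree has $k$th moment at most $C\eps^{1-2k}$. Its height exceeds $x/\eps$ with probability at most $C\eps e^{-cx}$ for $x\ge1$. So, given $\mathsf K$,
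\[
\E l_{\mathsf e}^k\le C\eps^{-k},\qquad\E v_a^k\le CD_a^k\eps^{-2k},\qquad\E r_a^k\le CD_a\eps^{-k}.
\]
Lemma \ref{lem:cells} gives the claim.

If $np$ tends to a limit larger than $1$, then $\eps\asymp1$, and we use \cite[Theorem 4.2]{BKW}. It provides $\gamma>0$ such that w.h.p.\ $\cC_1$ has a subgraph $\mathsf K$ with three properties. The conductance of $\mathsf K$ is at least $\gamma$. Each vertex of $\mathsf K$ is adjacent to at most $1/\gamma$ components of $\cC_1-\mathsf K$. At most $|E(\cC_1)|e^{-\gamma x}$ of these components are incident with $x$ or more edges. Assign each component to an adjacent vertex of $\mathsf K$. Then $l_{\mathsf e}=1$, $r_a\le v_a$ and $\sum_av_a^k=O_\P(n)$. So Lemma \ref{lem:cells} applies again.

(2) If $np\to1$, consider the trees attached to the $2$-core of $\cC_1$ that have between $\eps^{-2}$ and $2\eps^{-2}$ vertices. In the model above the core has $\asymp\eps^2n$ vertices, and each carries such a tree with probability $\asymp\eps$. If $\lim np>1$, consider instead the trees on three vertices that are joined to the rest of $\cC_1$ by a single edge. A standard second moment computation shows that there are $\asymp n$ of them. In both cases there are w.h.p.\ at least $cN$ such trees, and they are disjoint.

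Condition on their vertex sets, their roots, and all other edges. The trees are then independent uniform labelled trees. For an edge $f$ of such a tree, let $t_f$ be the number of vertices that it separates from the root. By \eqref{eq:K}, $K_n$ equals a constant plus the sum over the trees of
\[
\sum_f(2t_f-1)\Bigl(1-\frac{2t_f-1}{2m}\Bigr),
\]
where $m$ is the number of edges of $\cC_1$. The second factor is w.h.p.\ $1-o(1)$, uniformly in $f$. The sum $\sum_ft_f$ is the total path length. For a uniform tree on $t$ vertices it is nonconstant when $t=3$, and after division by $t^{3/2}$ it has a nondegenerate limit law as $t\to\infty$ (see \cite{Jan}). So each summand lies in any given interval of length $c\eps^{-3}$ with probability at most $1-c$. The claim follows from the Kolmogorov--Rogozin inequality (\cite[Chapter 2]{Pet}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:large}]
We count connected sets with small boundary, as in \cite{FR}. Call a vertex set $A$ \emph{poor} if it is connected, $|A|\le3n/4$, and at most $\vol(A)/240$ edges leave it. If a poor set spans $j$ edges, then at most $j/80$ edges leave it.

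The expected number of trees on $a$ vertices in $G$ is at most $n(ed)^a$. Fix such a tree, with vertex set $A$. If $j\le10ad$, then at most $j/80$ edges leave $A$ with probability at most $e^{-ad/32}$. If $j>10ad$, then $A$ spans at least $j$ edges with probability at most $e^{-j/2}$. Summing over $a\le j+1$, we find
\begin{equation}\label{eq:poor}
\E\,\#\{\text{poor sets spanning $j$ edges}\}\le Cne^{-c(j+d)}.
\end{equation}
Every component other than $\cC_1$ is poor, so the third bound follows by symmetry.

For $r\ge1$, let $B_r$ be the union of the poor sets spanning at least $r$ edges. By \eqref{eq:poor}, $\E|B_r|\le Cne^{-cr}$. On $\mathcal E$, a set $A\subset\cC_1\setminus B_r$ with $\vol A\le\frac12\vol\cC_1$ has at most $3n/4$ vertices. Each component of $A$ either is not poor, or spans fewer than $r$ edges and has an outgoing edge. So at least $c\vol(A)/r$ edges leave $A$. By Cheeger's inequality, every function supported on such a set has Rayleigh quotient at least $c_0r^{-2}$.

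Suppose that $\cC_1$ had $|B_r|+2$ eigenvalues below $c_0r^{-2}$. The span of their eigenfunctions would contain a plane of functions vanishing on $B_r$. The midpoint of the interval of $\pi$-medians is an odd continuous function on this plane. So the plane contains some $g\ne0$ with median $0$. Applying the previous bound to the positive and negative parts of $g$ gives a contradiction. Hence $\#\{i\ge2:\lambda_i<c_0r^{-2}\}\le|B_r|$. Summation over $r$ gives the first bound.

For the second bound, let $\mathsf A$ be the adjacency matrix of $G$. By interlacing, the numbers $|x_i|$, $i\ge2$, are dominated by the singular values of $D^{-1/2}(\mathsf A-p\one\one^T)|_{\cC_1}D^{-1/2}$. H\"older's inequality for Schatten norms gives
\[
\sum_{i\ge2}x_i^{2k}\le\Bigl(\sum_{u\in\cC_1}d_u^{-4k}\Bigr)^{1/2}\bigl(\tr(\mathsf A-p\one\one^T)^{4k}\bigr)^{1/2}.
\]
The sum in the first factor has mean at most $Cnd^{-4k}$. The trace has mean at most $Cnd^{2k}$, by the usual count of closed walks that use each of their edges at least twice. The Cauchy--Schwarz inequality completes the proof.
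\end{proof}

\end{document}
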